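# On the Extent to Which Implicit Regularization in Matrix Factorization Can Inflate Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin and Cohen showed that gradient flow over a matrix factorization can send all norms to infinity, given an exactly balanced initialization with a favorable determinant sign. We determine how strong this effect can be when the initialization is nondegenerate at a small scale $\alpha$. At depth two, on every matrix completion problem, the learned nuclear norm is within a factor $(\log\frac1\alpha)^{1+o(1)}$ of the minimum. The exponent is optimal: for every $\epsilon>0$ we construct an open set of problems on which every full-rank initialization, scaled by $\alpha$, yields a solution of norm at least $(\log\frac1\alpha)^{1-\epsilon}$. At depth $L\ge3$, with definite unbalancedness of order $\alpha^2$, worst-case growth is polynomial in $1/\alpha$, with optimal exponent $L(L-2)/2$.

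## 1 Background and Overview

Matrix completion asks for a matrix that agrees with given observed entries. When the matrix is written as a product of $L$ factors and trained by gradient flow, optimization selects one of many solutions. Gunasekar et al. [1] conjectured that for $L=2$ and vanishing initialization it selects one of least nuclear norm. Chapter 1 of Razin's thesis [2], based on [3], exhibits the opposite extreme: a $2\times2$ problem on which fitting the observations sends every norm to infinity.

That result needs two conditions. The factors must start exactly balanced, and their product must have positive determinant, an event of probability $1/2$. Balancedness is meant to model small random weights. Such weights are not exactly balanced, however, and nondegenerate unbalancedness forces convergence to a finite solution [7, 8]. The question is therefore quantitative. If the initialization is nondegenerate at scale $\alpha$, how large can the learned matrix become as $\alpha\to0$?

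We find the optimal exponent at every depth. Below, $\epsilon>0$ is arbitrary, and constants may depend on it and on the problem.

| Depth | Bound implied by known rates | Our bound, for every problem | Our examples |
|---|---|---|---|
| $L=2$ | $\alpha^{-2}$ | $(\log\frac1\alpha)^{1+\epsilon}$ | $(\log\frac1\alpha)^{1-\epsilon}$ |
| $L\ge3$ | $\alpha^{-L(L-1)}$ | $\alpha^{-L(L-2)/2-\epsilon}$ | $\alpha^{-L(L-2)/2+\epsilon}$ |

The depth two examples need neither balancedness nor a sign condition. They apply with probability one to wide Gaussian initialization, and to an open set of observed values.

Section 2 fixes the model and Section 3 states the tool behind the upper bounds. Sections 4 and 5 treat depth two and larger depths. Sections 6 and 7 discuss earlier work and limitations. Full proofs are in Appendix A.

## 2 Deep Matrix Factorization

Let $\Omega\subseteq[D]\times[D']$ be the observed locations and $y\in\mathbb R^\Omega$ the observed values. The weights $\theta=(W_1,\dots,W_L)$ define the *end matrix* $W=W_L\cdots W_1$ and the *residual* $r=y-W|_\Omega$. Put $\rho=\|r\|$, where unmarked norms are Euclidean or Frobenius. We study gradient flow $\dot\theta=-\nabla\phi(\theta)$ on $\phi=\rho^2/2$. It conserves the *unbalancedness matrices* $\Lambda_l=W_lW_l^\top-W_{l+1}^\top W_{l+1}$ [4]. The analysis in [2] assumes $\Lambda_l=0$.

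For $L=2$ write $W=UV^\top$, $N=D+D'$ and $d=\min\{D,D'\}$, and stack the factors as $Z=\binom UV\in\mathbb R^{N\times H}$. An initialization has *full rank* if $\operatorname{rank}Z(0)=N$. This covers the identity initialization of [1] and, almost surely, Gaussian initialization with $H\ge N$.

## 3 Gradient Flow Is Nearly Polynomial over Long Windows

Weights can travel far only if the loss stalls for a long time. A long stall with a constant residual wakes up new directions and so ends itself. The difficulty is that the residual might keep rotating. The following proposition supplies a long window in which it does not.

**Proposition 1.** *For all $p,k,m\in\mathbb N$ there is $c>0$ with the following property. Let $x:[0,T]\to\mathbb R^p$ solve $\dot x=\nabla f(x)$, where $f$ is a polynomial of degree at most $k$, and suppose $\|x\|\le X$. Then for every $\delta\in(0,1]$ there are an interval $I\subseteq[0,T]$ and a polynomial curve $P$ of degree at most $m$ such that*
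$$|I|\ge c\,\delta^{1/m}\,T\qquad\text{and}\qquad\|x-P\|\le\delta X\ \text{ on }I .$$

*Proof sketch (proof in Appendix A.3).* Subtracting a polynomial curve and rescaling gives a time-dependent polynomial gradient flow. Any sequence of bounded solutions of such flows has a subsequence converging, on some interval, to a smooth curve. Hence an approximation can always be improved on a subinterval, and we iterate.

## 4 At Depth Two Norms Grow Logarithmically

### 4.1 An Upper Bound for Every Problem

**Theorem 1.** *Let $L=2$ and $\sigma_N(Z(0))\ge\alpha>0$. Put $B=\|Z(0)\|+\rho(0)/\alpha$ and $\tau=1+\log(B/\alpha)$. The flow converges to zero loss, and for all $t>0$:*

1. *$\|W(t)\|_{\rm nuclear}\le2\|Z(0)\|^2+C\rho(0)\,\tau^{1+\epsilon}$ for every $\epsilon>0$, where $C$ depends only on $N$ and $\epsilon$;*
2. *$\|W(t)\|_{\rm nuclear}\le\|Z(0)\|^2+6400\,d^{7/2}\rho(0)\,\tau^2$ and $\rho(t)\le3200\,d^{7/2}\tau^2/t$.*

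*Proof sketch (proof in Appendix A.4).* The residual cannot stay nearly constant for longer than $O(\tau/\rho)$. By Proposition 1, halving it takes only slightly longer. Part 2 replaces Proposition 1 with an elementary estimate.

Suppose $y\ne0$ and $Z(0)=\alpha\bar Z$ with $\bar Z$ of full rank. Then $\tau=2\log\frac1\alpha+O(1)$, and $\rho(0)$ tends to $\|y\|$, which is at most the nuclear norm of any solution. So on every completion problem, the conjecture of [1] holds up to a factor $(\log\frac1\alpha)^{1+o(1)}$.

### 4.2 A Matching Family of Problems

Fix $n\ge2$. The rows are $u_1,a_1,\dots,u_n,a_n,h$ and the columns are $b_1,v_1,\dots,b_{n-1},v_{n-1},b_n$. We observe all of row $h$, and the entries along the path
$$u_1,\ b_1,\ a_1,\ v_1,\ u_2,\ b_2,\ a_2,\ v_2,\ \dots,\ u_n,\ b_n,\ a_n .$$
The *blocks* are $\{u_i,b_i,a_i,v_i\}$ for $i<n$, and $\{u_n,b_n,a_n,h\}$. An observed entry is *inner* if its row and column share a block, and *outer* otherwise. The outer entries are the *links* $u_{i+1}v_i$ and the *spokes* $hb_i,hv_i$, for $i<n$.

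For small $\mu\ge0$, let $\omega\ge1$ solve $\omega^2=\omega+\mu^2$. Define $y^\mu$ to equal $\mu$ on $u_ib_i$ and $a_iv_i$, to equal $1$ on $a_ib_i$ for $i<n$ and $\sqrt\omega$ on $a_nb_n$, and to vanish elsewhere. Obtain $y^\star$ from $y^\mu$ by replacing row $h$ with $\kappa s$. Here $s(b_i)=\mu$ and $s(v_i)=-\sqrt\omega$ for $i<n$, and $s(b_n)>0$ is specified in the proof. Finally, let
$$\mathcal Y=\{y:\ \|y-y^\star\|<\eta^2,\ \ y\text{ is negative on every link}\}.$$

**Theorem 2.** *For every $n\ge2$ there are $\mu,\kappa,\eta>0$ such that the following holds for each $y$ in the nonempty open set $\mathcal Y$. There is $c>0$ such that, for every full-rank $\bar Z$ and all sufficiently small $\alpha$, the flow from $\alpha\bar Z$ converges to a solution with*
$$\|W(\infty)\|_{\rm op}\ge c\left(\log\tfrac1\alpha\right)^{1-1/n}.$$
*Moreover, a rank two solution exists, and the solution set has positive distance from the matrices of rank at most one.*

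*Proof sketch (proof in Appendix A.5).* Near the origin, row $h$ gives all blocks the same sign. Once the inner entries are fit, this sign makes the outer entries push the scales of the blocks apart. A rank one trajectory then escapes to infinity at rate $t^{1-1/n}$. A second component emerges after time of order $\log\frac1\alpha$, and completes the fit while moving the weights by only $O(1)$.

All norms and quasi-norms therefore diverge as $\alpha\to0$. In the example of [3], divergence is the only way to approach the infimal rank of the solution set. Here that rank is attained by a finite matrix, and norms diverge anyway.

## 5 At Larger Depths Norms Grow Polynomially

**Theorem 3.** *Let $L\ge3$, let all factors be $D\times D$, and put $\tau=\alpha^{-(L-2)}$ for $\alpha\in(0,1]$.*

1. *Suppose $\|y\|,\|\theta(0)\|\le b$ and $\alpha^2I\preceq\Lambda_l\preceq b\alpha^2I$ for all $l$. The flow converges to zero loss. For every $\epsilon>0$ it satisfies $\sup_t\|W(t)\|\le C\tau^{L/2+\epsilon}$, with $C=C(L,D,b,\epsilon)$.*
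2. *For $D\ge2$, observe ones on the diagonal and zeros on the subdiagonal. There are initializations with $\Lambda_l=\alpha^2I$, bounded uniformly in $\alpha$, such that for all small $\alpha$,*
$$\|W(\infty)\|\ge c\,\tau^{L/(2+2k)},\qquad k=\frac{L}{2(D-1)},\quad c=c(L,D)>0 .$$

*Proof sketch (proof in Appendix A.6).* Along a polynomial curve, singular values and vectors change slowly, which limits a window to length $O(\tau/\rho)$. In part 2, the end matrix stays nearly rank one until $\int\rho\,dt$ reaches order $\tau$, and by then a monotone quantity has grown large.

The two exponents meet as $D\to\infty$. For $D=2$, the problem in part 2 is that of [3] with its columns swapped.

## 6 Related Work

**Norm growth.** Arora et al. [5] argued against norm-based explanations of implicit regularization. Appendix A of [3] extends the $2\times2$ example to approximate balancedness. Its lower bounds already separate logarithmic behavior at depth two from polynomial behavior at larger depths. Li, Luo and Lyu [6] refuted the conjecture of [1] by an example with a finite limiting solution, and our Lemma 3 is a version of their analysis of escape from the origin. Local minima and divergence at infinity are studied in [10, 11].

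**Convergence.** Unbalancedness gives exponential convergence [7, 8], at rates that are powers of $\alpha$. Lemma 1 uses that argument. Small-initialization guarantees such as [9] assume random observations of an incoherent low rank matrix. Theorem 1 assumes nothing about the observations. Its second part adapts the "improve or localize" idea of [12].

**Tame geometry.** The proof of Proposition 1 uses Kurdyka's device of minimizing the gradient on level sets [13], a projection formula like that of [14], and the classical compactness scheme for improving flatness. Recent preprints address non-oscillation of gradient trajectories [17, 18], and we do not use them. Proposition 1 provides only one good window, but with a bound uniform over trajectories and coefficients.

## 7 Conclusion

The norm growth found in [2, 3] survives nondegenerate initialization, and we have determined its optimal exponent at every depth. The results concern gradient flow, and the constant in Proposition 1 is not effective. Theorems 1 and 2 need $H\ge N$. Theorem 3 needs definite unbalancedness, and its example starts from bounded weights rather than vanishing ones. Whether $\tau^{1+\epsilon}$ can be replaced by $\tau$ in Theorem 1 is not settled here.

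## Appendix A: Deferred Proofs

### A.1 Notation

Constants $C,c>0$ may change from line to line. We assume $\rho(0)>0$, so $\rho$ never vanishes. *Phase $j$* is the time interval on which $\rho\in[\rho_j/2,\rho_j]$, where $\rho_j=2^{-j}\rho(0)$, and $T_j$ is its duration. Since $\dot\phi=-\|\dot\theta\|^2$, the path has length at most $\rho_j\sqrt{T_j}$ during phase $j$.

For $L=2$ let $F(Z)=(UV^\top)|_\Omega$. Given $q\in\mathbb R^\Omega$, extend it by zeros to a matrix $Q$ and set $M(q)=\left(\begin{smallmatrix}0&Q\\Q^\top&0\end{smallmatrix}\right)$. Then
$$\langle q,F(Z)\rangle=\tfrac12\langle M(q)Z,Z\rangle,\qquad \|q\|/\sqrt d\le\|M(q)\|_{\rm op}\le\|q\|,\qquad\dot Z=M(r)Z .$$
Also $\|W\|_{\rm nuclear}\le\|Z\|^2/2$. We use Markov's inequality: a polynomial curve of bounded degree on an interval $I$ satisfies $\sup\|P'\|\le C\sup\|P\|/|I|$.

### A.2 Useful Lemmas

**Lemma 1.** *In the setting of Theorem 1, $Z(t)$ converges, $\rho(t)\to0$, $\|Z(t)\|\le B$ and $\sigma_N(Z(t))\ge\alpha^2/B$.*

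*Proof.* The matrix $\Lambda=Z^\top\operatorname{diag}(I_D,-I_{D'})Z$ is conserved. The vectors $x$ in the row space of $Z(0)$ with $V(0)x=0$ form a $D$-dimensional space. On it, $\|U(t)x\|^2\ge x^\top\Lambda x\ge\alpha^2\|x\|^2$. So $\sigma_D(U)\ge\alpha$ and $\|\dot Z\|\ge\alpha\rho$. Since $\rho\dot\rho=-\|\dot Z\|^2$, the residual decays exponentially and the path has length at most $\rho(0)/\alpha$. Finally, $\alpha^2\le\sigma_N(\Lambda)\le B\,\sigma_N(Z(t))$. ∎

**Lemma 2.** *In the setting of Theorem 1, let $q\ne0$ and $\lambda=\|M(q)\|_{\rm op}$. Any interval on which $\|r-q\|\le\lambda/(4d)$ is shorter than $8\tau/\lambda$.*

*Proof.* List the $d$ singular values of $Q$ in decreasing order, followed by $0$. Consider the first consecutive gap of size at least $g=\lambda/(2d)$. Its upper end $a$ is at least $\lambda/2$. Split $x=x_++x_-$ according to the eigenvalues of $M(q)$ that are at least $a$ and at most $a-g$.

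If $\dot x=M(r)x$, then $f=\|x_+\|^2-\|x_-\|^2$ satisfies
$$\dot f\ge2a\|x_+\|^2-2(a-g)\|x_-\|^2-g\|x\|^2=(2a-g)f .$$
Take $x=Z\chi$, with a unit vector $\chi$ chosen so that $x_-=0$ at the start of the interval. By Lemma 1, $f$ starts at $\alpha^4/B^2$ or more and never exceeds $B^2$. Since $2a-g\ge\lambda/2$, the claim follows. ∎

**Lemma 3.** *Let $\xi$ be a unit eigenvector for the top eigenvalue $\lambda\in[\frac12,2]$ of $M(y)$. There is a trajectory $z_{y,\xi}:\mathbb R\to\mathbb R^N$ of the flow with $H=1$ such that $e^{-\lambda t}z_{y,\xi}(t)\to\xi$ as $t\to-\infty$. It depends continuously on $(y,\xi)$, and its row and column parts have equal norms.*

*Suppose also that the other eigenvalues are at most $(1-\gamma)\lambda$, with $\gamma\in(0,1]$. If $Z(0)=\alpha\bar Z$ has full rank, there are a unit vector $\chi$ and times $T_\alpha$ such that $Z(T_\alpha+t)=z_{y,\xi}(t)\chi^\top+O(\alpha^\gamma)$ for each fixed $t$.*

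*Proof.* Write $\dot Z=M(y)Z+K(Z)$, where $K(Z)=-M(F(Z))Z$ is cubic. We seek $\hat z=e^{-\lambda t}z$ solving
$$\hat z(t)=\xi+\int_0^\infty e^{s(M(y)-\lambda)}e^{2\lambda(t-s)}K(\hat z(t-s))\,ds .$$
For sufficiently negative $t_0$, the right side is a contraction on continuous functions bounded by $2$ on $(-\infty,t_0]$. This is uniform in $(y,\xi)$, giving existence and continuity. Extend $z$ forward by the flow. The difference of the squared row and column norms is conserved, hence zero.

Write $\bar Z^\top\xi=\beta\chi$ with $\beta>0$, and define $T_\alpha$ by $\alpha\beta e^{\lambda T_\alpha}=1$. Both $Z(T_\alpha+t)$ and $z(t)$ are $O(e^{\lambda t})$, because $\frac d{dt}\|Z\|^2=4\langle y-F,F\rangle\le2\lambda\|Z\|^2$. By variation of constants, $\Delta(t)=e^{-\lambda t}\|Z(T_\alpha+t)-z(t)\chi^\top\|$ satisfies
$$\Delta(t)\le Ce^{-\gamma\lambda(t+T_\alpha)}+Ce^{-2\lambda T_\alpha}+C\int_{-T_\alpha}^te^{2\lambda s}\Delta(s)\,ds .$$
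Since $e^{(2-\gamma)\lambda s}$ is integrable at $-\infty$, Grönwall's inequality gives $\Delta(t)=O(\alpha^\gamma)$. ∎

By construction, $z_{y,\xi}$ stays in any subspace that contains $\xi$ and is preserved by $M(y)$ and $K$.

### A.3 Proof of Proposition 1

Call a set or function *tame* if it is semialgebraic with complexity bounded in terms of $p,k,m$. Constants depend only on these numbers. We use three standard facts.

- First-order definitions preserve tameness, and one can choose a point from each nonempty fiber of a tame set in a tame way [15].
- For each $j$, semialgebraic sets and functions admit finite cylindrical decompositions into $C^j$ cells. In the tame case the number of cells is bounded [15].
- A Hausdorff limit of uniformly bounded compact tame sets is semialgebraic [16].

**Lemma 4.** *Let $g$ be a tame function on a bounded interval $I$.*

*(a) Off a set $E$ of at most $C$ points, $g$ is $C^1$ and $|g'(t)|\le2\sup|g|/\operatorname{dist}(t,E)$.*

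*(b) On some subinterval of length at least $c|I|$, $g$ is $C^1$ and $|g'|\le C|g|/|I|$.*

*Proof.* (a) Choose $E$ to contain the endpoints, and so that between its points $g$ is $C^2$ with $g'$ and $g''$ of constant sign. Then $|g'|\ge|g'(t)|$ on one side of $t$, up to the next point of $E$. Integrate.

(b) The function satisfies a nontrivial equation $\sum_jp_j(t)g(t)^j=0$ of bounded degree. Take a subinterval of length $c|I|$ at distance at least $c|I|$ from $E$ and from the complex roots of the nonzero $p_j$. There, each nonzero $|p_j|$ is constant up to a bounded factor. Wherever $g\ne0$, the two largest terms of the equation are comparable. So $\log|g|$ lies in a union of boundedly many intervals of bounded length. By continuity, either $g\equiv0$ or $|g|$ is constant up to a bounded factor. Apply (a) on this subinterval and shrink it again. ∎

Part (b) can be applied successively to any bounded number of functions.

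**Step 1: reduction to compactness.** Let $\mathcal G$ be the class of curves $\zeta$ from $[0,1]$ to the closed unit ball that solve $\dot\zeta=\nabla_\zeta G(t,\zeta)$ for some polynomial $G$ of degree at most $km$. Steps 2–4 prove:

$(*)$ *Every sequence in $\mathcal G$ has a subsequence converging uniformly, on some nondegenerate interval, to a $C^{m+1}$ curve.*

It follows that for some $c_0>0$, every $\zeta\in\mathcal G$ is within $|I|^m$ of a polynomial of degree at most $m$ on an interval $I$ with $c_0\le|I|\le\frac12$. Otherwise, take counterexamples for $c_0=1/i$. Apply $(*)$, and approximate the limit by its Taylor polynomial on a fixed short interval. This gives a contradiction for large $i$.

Now suppose $\|x(a+\ell t)-P(t)\|\le e$ for $t\in[0,1]$, with $\deg P\le m$. Then $\zeta(t)=(x(a+\ell t)-P(t))/e$ belongs to $\mathcal G$, with
$$G(t,\zeta)=\ell e^{-2}f(P(t)+e\zeta)-e^{-1}\langle P'(t),\zeta\rangle .$$
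Start from $P=0$, $\ell=T$, $e=X$, and iterate. Each step multiplies $\ell$ by a factor in $[c_0,\frac12]$ and maintains $e=(\ell/T)^mX$. Stopping when $\ell/T\le\delta^{1/m}$ first holds proves the proposition.

**Step 2: bounded energy on a subinterval.** Fix $t$. For each value $w$ of $G(t,\cdot)$ on the ball, choose tamely a point $\pi(w)$ that minimizes $\|\nabla_\zeta G\|$ on that level set within the ball. Then $1=\langle\nabla_\zeta G,\pi'(w)\rangle$ wherever $\pi$ is differentiable. Lemma 4(a) therefore gives boundedly many numbers $w_j(t)$ such that, throughout the ball,
$$\min_j|G-w_j(t)|\le C\|\nabla_\zeta G\|.\tag{1}$$
This is a first-order property, so the $w_j$ can be chosen tame in $t$. Restrict to an interval of length at least $c$ where they are $C^1$, and set $G_j=G-w_j$.

Choose tamely a maximizer $\pi_j(t)$ over the ball of $|\partial_tG_j|/(1+|G_j|+\|\nabla_\zeta G\|)$. Apply Lemma 4(b) to the coordinates of $\pi_j$ and to $G_j(t,\pi_j(t))$. By the chain rule, on an interval of length at least $c$, for all $j$ and throughout the ball,
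$$|\partial_tG_j|\le C(1+|G_j|+\|\nabla_\zeta G\|).\tag{2}$$
Thus $g_j(t)=G_j(t,\zeta(t))$ satisfies
$$\dot g_j\ge\tfrac12\|\dot\zeta\|^2-C(1+|g_j|).\tag{3}$$

Divide (3) by $(1+|g_j|)^{3/2}$ and integrate. This gives $\int\|\dot\zeta\|^2(1+|g_j|)^{-3/2}\le C$. By (1), $\bar g=\min_j|g_j|$ then satisfies $\int\bar g^2(1+\bar g)^{-3/2}\le C$, so $\bar g\le C$ on at least half of the interval. Hence for some $j$ there are two times, at least $c$ apart, at which $|g_j|\le C$.

By (3), $\operatorname{arsinh}g_j+Ct$ is nondecreasing, so $|g_j|\le C$ between these times. Integrating (3) once more gives $\int\|\dot\zeta\|^2\le C$ there.

**Step 3: a limiting set.** Take a sequence $\zeta_i\in\mathcal G$, and let $G^{(i)},g^{(i)}$ be the functions selected in Step 2. Pass to a subsequence whose intervals contain a common closed interval $I$. By the energy bound and Helly's theorem, we may assume that $\zeta_i\to\zeta$ uniformly, $\dot\zeta_i\to\dot\zeta$ weakly in $L^2$, and $g^{(i)}\to g$ pointwise, with $g+Ct$ nondecreasing.

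For the rest of this proof, $x$ denotes a point $(t,\zeta)$. Consider the compact tame sets
$$\Gamma_i=\{(x,\,G^{(i)}(x),\,\nabla_xG^{(i)}(x)):\ x\in I\times\text{ball}\}.$$
Map them into the open unit ball by $v\mapsto v/(1+\|v\|)$, take a Hausdorff limit along a subsequence, and pull back. This produces a semialgebraic set $\Gamma$. It contains every finite accumulation point of sequences drawn from the $\Gamma_i$, and $\operatorname{dist}(\cdot,\Gamma_i)\to0$ uniformly on its compact subsets.

Every semialgebraic $C^1$ arc $(x,w,q)$ in $\Gamma$ satisfies
$$w'=\langle q,x'\rangle.\tag{4}$$
To see this, choose nearest points in $\Gamma_i$ semialgebraically, with complexity independent of $i$. These curves converge uniformly to the arc. Each coordinate of the difference has boundedly many monotone $C^1$ pieces, so its derivative tends to zero in $L^1$. Identity (4) holds on $\Gamma_i$ by the chain rule, and passes to the limit.

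Take a cylindrical $C^{m+2}$ decomposition adapted to $\Gamma$, with coordinates in the order $(t,\zeta,w,q)$. By (4), the form $dw-\langle q,dx\rangle$ vanishes on each cell in $\Gamma$. Projections between cylindrical cells are submersions. So the $(x,w)$-projection of such a cell cannot be a band. It is the graph of a function $\varphi$ on a cell $\mathcal N$ of $x$-space, and at every point of the cell, $q$ restricted to $T_x\mathcal N$ equals $d\varphi$.

**Step 4: the limit is smooth somewhere.** Cells are locally closed and finite in number. So on some subinterval, $x(t)=(t,\zeta(t))$ stays in one cell $\mathcal N$.

By Fatou's lemma, for almost every $t$ the sequence $\dot\zeta_i(t)$ has a bounded subsequence. By (2), $\partial_tG^{(i)}$ is bounded along any such subsequence. Hence $g(t)=\varphi(x(t))$ for one of the finitely many disjoint graphs over $\mathcal N$. Restrict to a small neighborhood of a continuity point of $g$, where only one graph $\varphi$ can occur.

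Let $\Pi_x$ project onto $\{v:(0,v)\in T_x\mathcal N\}$, and let $e_x$ be the vector in this space that represents $d\varphi(0,\cdot)$. By Step 3, for almost every $t$, each finite accumulation point $v$ of $\dot\zeta_i(t)$ satisfies $\Pi_{x(t)}v=e_{x(t)}$. The set where $\|\dot\zeta_i\|>A$ has measure at most $C/A^2$. So $\Pi_x\dot\zeta_i\to e_x$ in measure, and weak convergence gives $\Pi_x\dot\zeta=e_x$ almost everywhere.

Also $(1,\dot\zeta)\in T_x\mathcal N$ almost everywhere. Since $t$ is a submersion on $\mathcal N$, these two conditions determine $\dot\zeta$ as a $C^{m+1}$ function of $x\in\mathcal N$. Thus $\zeta$ is $C^{m+1}$, proving $(*)$. ∎

### A.4 Proof of Theorem 1

Convergence is Lemma 1. The row space of $Z$ is constant, so we may assume $H=N$.

**Part 1.** Let $X^2=\max\{\rho(0),\sup_t\|Z(t)\|^2\}$, $c_1=1/(40d^{3/2})$ and $m\ge2$. Apply Proposition 1 to phase $j$ with $\delta=c_1\rho_j/X^2$. On the resulting interval $I$, the residual is within $1.5c_1\rho_j$ of the polynomial $y-F(P)$, whose norm is therefore at most $2\rho_j$.

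By Markov's inequality, $r$ varies by at most $5c_1\rho_j$ on a subinterval of length $c|I|$. Since $\|M(r)\|_{\rm op}\ge\rho_j/(2\sqrt d)$, Lemma 2 applies there. Hence
$$T_j\le C\,(\tau/\rho_j)\,(X^2/\rho_j)^{1/m}.$$
Summing the lengths $\rho_j\sqrt{T_j}$ gives
$$X\le\|Z(0)\|+C\sqrt{\tau\rho(0)}\,\big(X/\sqrt{\rho(0)}\big)^{1/m}.$$
So either $X\le2\|Z(0)\|$ or $X^2\le C\rho(0)\tau^{m/(m-1)}$. Take $m$ large.

**Part 2.** Fix $t_0$, and let $\lambda=\|M(r(t_0))\|_{\rm op}$ and $\Delta=Z(t)-Z(t_0)$. Since $\rho$ is nonincreasing, for $t\ge t_0$,
$$\|r(t)-r(t_0)\|^2\le2\langle r(t_0),F(Z(t))-F(Z(t_0))\rangle\le2\|\dot Z(t_0)\|\|\Delta\|+\lambda\|\Delta\|^2 .$$
Put $\delta=\sqrt\lambda/(5d)$ and $v=\delta\lambda/(8\tau)$. Then $v\ge\rho(t_0)^{3/2}/K$, where $K=40d^{7/4}\tau$.

We claim that the average speed on $[t_0,t_1]$ is at least $v$ for some $t_1\in(t_0,t_0+8\tau/\lambda]$. If $\|\dot Z(t_0)\|>v$, this follows from continuity. Otherwise, the right side above is at most $\lambda^2/(4d)^2$ while $\|\Delta\|\le\delta$. Lemma 2 then forces $\|\Delta\|$ to reach $\delta$ within time $8\tau/\lambda$, proving the claim.

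Let $\ell$ be the length traveled on $[t_0,t_1]$. By Cauchy–Schwarz, $\phi$ drops by at least $v\ell\ge v^2(t_1-t_0)$. As $d\phi=\rho\,d\rho$,
$$\ell\le2K\big(\sqrt{\rho(t_0)}-\sqrt{\rho(t_1)}\big),\qquad t_1-t_0\le K^2\big(\rho(t_1)^{-1}-\rho(t_0)^{-1}\big).$$
Consider the closed set of times $t$ for which both inequalities hold on $[0,t]$. It contains $0$, and each member $t_0$ is followed by another within time $8\tau\sqrt d/\rho(t_0)\le K^2/\rho(t_0)$. So it is unbounded, and the total length is at most $2K\sqrt{\rho(0)}$. Taking its last member in $[0,t]$ gives $t\le2K^2/\rho(t)$. Both claims follow. ∎

### A.5 Proof of Theorem 2

We choose small constants in the order $\mu,\delta,\kappa,\eta$, independently of $\bar Z$, and then let $\alpha\to0$. Coordinates of $z\in\mathbb R^N$ carry the names of their rows and columns. Write $y=y^{\rm in}+y^{\rm out}$ for the split into inner and outer entries.

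**Step 1: the top eigenvector.** Each block, with $h$ omitted, contributes a positive unit eigenvector $\xi_i$ of $M(y^\mu)$ for the top eigenvalue $\omega$. For $i<n$, its $(b_i,v_i)$ coordinates are proportional to $(\omega,\mu)$, so $\langle s,\xi_i\rangle>0$. Choose $s(b_n)>0$ to make all $\langle s,\xi_i\rangle$ equal, and put $\xi^\mu=n^{-1/2}\sum_i\xi_i$.

The matrix $M(y^\star)$ is obtained by filling the zero row and column $h$ with $\kappa s$. The equation $\lambda=\kappa^2s^\top(\lambda-M(y^\mu))^{-1}s$ has a root $\lambda>\omega$. It is an eigenvalue, with eigenvector $e_h+\kappa(\lambda-M(y^\mu))^{-1}s$. By interlacing, all other eigenvalues are at most $\omega$.

This eigenvector projects onto $\operatorname{span}\{\xi_i\}$ as a positive multiple of $\xi^\mu$. Its normalization therefore tends to $\xi^\mu$ as $\kappa\to0$. For fixed $\kappa$, Lemma 3 applies with a single $\gamma>0$ to all $y$ near $y^\star$.

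**Step 2: outer entries push the blocks apart.** For $\delta\le\mu/2$, call $z$ *$\delta$-ordered* if its coordinates other than $h$ are positive and $|F_e(z)-y^\mu_e|\le\delta$ on all path entries. Ratios of adjacent entries give, with constants depending on $\mu$,
$$u_i\asymp a_i,\qquad v_i/b_i=\mu+O(\delta),\qquad a_{i+1}/a_i=O(\delta),\qquad b_i/b_{i+1}=O(\delta).\tag{5}$$
Since $\mu-\sqrt\omega\,\mu<0$, the following holds when $\delta$ and $\eta$ are small, $y\in\mathcal Y$, $z$ is $\delta$-ordered and $h\ge0$:

(R) *The quantity $y_eF_e(z)$ is nonpositive on each link, and so is its sum over the two spokes of each block.*

Define $S=\sum_{i<n}(n-i)(u_i^2+a_i^2-b_i^2-v_i^2)$. If $\dot z=M(r)z$, then $z_x\dot z_x=\sum_{e\ni x}r_eF_e(z)$ for each row or column $x$. Hence
$$\dot S=-2\sum_{e\ \rm outer}\ell_e\,r_eF_e(z),\tag{6}$$
where $\ell_e\ge1$ is the block index of the row of $e$ minus that of its column.

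**Step 3: the rank one trajectory.** We show that for $y\in\mathcal Y$, the trajectory $z_{y,\xi}$ is eventually positive, and that $F(z_{y,\xi})\to y^{\rm in}$ along a sequence of times.

For $\mu=0$, the trajectory $z_{y^0,\xi^0}$ is $w(t)\mathbf 1$, where $\mathbf 1$ indicates the coordinates $a_i,b_i$ and $\dot w=w(1-w^2)$. It converges to $\mathbf 1$. By continuity, $z_{y^\mu,\xi^\mu}$ comes arbitrarily close to $\mathbf 1$ when $\mu$ is small. It has $h\equiv0$.

Let $r_0$ be its residual on the inner path entries. Near $\mathbf 1$ we have $\|M(r_0)z\|\ge c\|r_0\|$ and $u_i,v_i=O(\mu+\|r_0\|)$, with constants independent of $\mu$. The links thus contribute $O((\mu+\|r_0\|)^3)$ to $\dot z$, which is negligible while $\mu^2\le\|r_0\|\le c$. In that range,
$$\tfrac d{dt}\|r_0\|\le-c\max\{\|r_0\|,\|\dot z\|\}.$$
So the trajectory stays near $\mathbf 1$ until $\|r_0\|\le\mu^2$. Then its coordinates other than $h$ are positive, and $\rho=O(\mu^2)<\mu/2$. Since $\rho$ is nonincreasing, it remains $(\mu/2)$-ordered forever. Fix such a $\mu$.

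Next, consider any rank one trajectory that is eventually $(\mu/2)$-ordered and satisfies (R). Finite energy gives $\int\|\dot z\|^2<\infty$ and $\|z\|^2=O(t)$. Hence $\|z\|\|\dot z\|\to0$ along a sequence of times, and $\dot S\to0$ along it. By (6) and (R), $\dot S\ge2\sum_{\rm outer}F_e(z)^2$, so the outer entries tend to zero. The identities for $z_x\dot z_x$, at $u_i$, at $v_i$ and then at $a_i$, show that the inner path residuals tend to zero as well.

For $y^\mu$, (R) is trivial, so $\rho\to0$. By continuity, for small $\kappa$ and $\eta$, the trajectory $z_{y,\xi}$ reaches a point with $\rho\le\delta/2$ and all coordinates other than $h$ positive. Since $\|y-y^\mu\|\le\delta/2$, it stays $\delta$-ordered.

By (5), $b_n$ dominates the columns. Row and column norms are equal and $a_nb_n\ge\frac12$, so $b_n\ge c$. Thus $\dot h\ge\frac12y_{hb_n}b_n\ge c$ whenever $h\le0$, and $h$ is eventually positive. The argument above now applies. Along its sequence of times, all other columns are $o(b_n)$, so $r_{hb_n}=\dot h/b_n+o(1)\to0$ too.

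From now on, constants may depend on $\mu,\delta,\kappa$, but not on $\eta$ unless stated otherwise.

**Step 4: a long plateau.** Write the actual trajectory as $Z=z\chi^\top+Z_\perp$, where $z=Z\chi$ and $\chi$ comes from Lemma 3. Both parts solve the linear equation with matrix $M(r)$, and $F(Z)=F(z)+F(Z_\perp)$. Set
$$E=\tfrac12\|r-y^{\rm out}\|^2-\langle y^{\rm out},F(z)\rangle=\phi-\tfrac12\|y^{\rm out}\|^2+\langle y^{\rm out},F(Z_\perp)\rangle .$$
By Step 3 and Lemma 3, there is a time $t_0$ at which $z>0$, $\|F(z)-y^{\rm in}\|\le\eta^2$, $E\le\eta^4/2$ and $\|Z_\perp\|=O(\alpha^\gamma)$. The last constant may depend on $\eta,y,\bar Z$. From then on $\rho\le1$.

Let $t_1\le\infty$ be the time at which $\int_{t_0}^t\|Z_\perp\|^2$ reaches $\eta^2$. Since $\frac d{dt}\|Z_\perp\|^2\le2\|Z_\perp\|^2$, we have $\|Z_\perp\|^2\le3\eta^2$ until $t_1$, and $t_1-t_0\ge\frac\gamma2\log\frac1\alpha$. Moreover,
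$$\dot E=-\|\dot z\|^2+\langle M(y^{\rm out}-r)Z_\perp,M(r)Z_\perp\rangle\le-\|\dot z\|^2+\|r-y^{\rm out}\|\,\|Z_\perp\|^2 .$$
While $z$ is positive and $\delta$-ordered, (R) gives $\|r-y^{\rm out}\|\le\sqrt{2E}$. Integrating,
$$\|r-y^{\rm out}\|\le2\eta^2,\qquad\|F(z)-y^{\rm in}\|\le4\eta^2,\qquad\int_{t_0}^t\|\dot z\|^2\le3\eta^4.\tag{7}$$
The middle bound keeps all inner entries positive and $z$ strictly $\delta$-ordered. So (7) holds until $t_1$.

Let $y^{\rm sp}$ be the part of $y^\star$ on the spokes, and $\sigma=\|y^{\rm sp}\|=\|M(y^{\rm sp})\|_{\rm op}$. Then $\|r-y^{\rm sp}\|\le3\eta^2$ until $t_1$. Lemma 2 gives $t_1-t_0\le17\sigma^{-1}\log\frac1\alpha$.

**Step 5: growth during the plateau.** The squared row and column norms of $z$ differ by $O(\alpha^2)$. By (5) and (7), block 1 dominates the rows and $b_n$ dominates the columns. Hence $\|z\|^2/4\le S\le n\|z\|^2$, and the rows of block $n$ are $O(1)$.

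The product of the links is at least $c\prod_i(a_ib_i)/(a_1b_n)\ge c/S$. So some link is at least $cS^{-1/(n-1)}$. By (6) and (R), with $\beta=\min_{\rm links}|y_e|$,
$$\dot S\ge c\beta\,S^{-1/(n-1)}-C\|Z_\perp\|^2 .$$
Integrating the resulting inequality for $S+C\int_{t_0}^t\|Z_\perp\|^2$ yields, for a constant $c_y>0$,
$$\|z(t)\|^2\ge c_y\left(\log\tfrac1\alpha\right)^{1-1/n}\qquad\text{on }[t_1-1,t_1].\tag{8}$$
It remains to show that later training does not undo this growth.

**Step 6: the direction of the second component.** View $y^{\rm sp}$ as a vector on the columns, and let $\psi=(e_h+y^{\rm sp}/\sigma)/\sqrt2$. Then $F(\psi)=y^{\rm sp}/(2\sigma)$ and $M(y^{\rm sp})\psi=\sigma\psi$, and $M(y^{\rm sp})$ is negative semidefinite on $\psi^\perp$.

Put $A=\|\psi^\top Z_\perp\|$ and $A_\perp=\|(I-\psi\psi^\top)Z_\perp\|$. Almost everywhere on $[t_0,t_1]$,
$$\dot A\ge\sigma A-3\eta^2(A+A_\perp),\qquad\dot A_\perp\le3\eta^2(A+A_\perp).$$
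With $k=6\eta^2/\sigma\le\frac13$, these give $\frac d{dt}(A_\perp-kA)\le6\eta^2(A_\perp-kA)$. By the upper bound on $t_1-t_0$, small $\eta$ ensures $A_\perp\le kA+\alpha^{\gamma/2}$. Consequently $\dot A\ge\sigma A/2-\alpha^{\gamma/2}$, and
$$A(t_1)^2\ge\sigma\int_{t_0}^{t_1}A^2-o(1)\ge\sigma\eta^2/2 .$$
Over unit time, $\|Z_\perp\|$ changes by a bounded factor. By (7), we can thus pick $t_2\in[t_1-1,t_1]$ with
$$\|\dot z(t_2)\|=O(\eta^2),\qquad Z_\perp(t_2)=w_0\,\psi\chi'^\top+O(\eta^3),\qquad w_0\asymp\eta,$$
where $\chi'$ is a unit vector orthogonal to $\chi$. Write $z_2=z(t_2)$.

**Step 7: the second component fits the spokes.** Let $\dot w=\sigma(1-\vartheta)w$, with $\vartheta=w^2/(2\sigma)$ and $w(t_2)=w_0$. Define
$$\tilde Z=z_2\chi^\top+w\,\psi\chi'^\top,\qquad\tilde r=(1-\vartheta)\,r(t_2).$$
Steps 4 and 6 give $y-F(\tilde Z)=\tilde r+O(\eta^2)$ and $\frac d{dt}\tilde Z=M(\tilde r)\tilde Z+O(\eta^2)$. These errors do not depend on $\|z_2\|$, because $M(\tilde r)z_2=(1-\vartheta)\dot z(t_2)$.

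For $\Delta=Z-\tilde Z$ we have the identity
$$\langle M(r)Z-M(\tilde r)\tilde Z,\Delta\rangle=\langle r-\tilde r,F(Z)-F(\tilde Z)\rangle+\tfrac12\langle M(r+\tilde r)\Delta,\Delta\rangle .$$
Since $\|r\|,\|\tilde r\|\le\sigma+3\eta^2$, it follows that
$$\tfrac d{dt}\|\Delta\|^2\le-\|r-\tilde r\|^2+3\sigma\|\Delta\|^2+C\eta^4 .$$
Fix a small $\nu>0$, and let $t_3$ be one time unit after $\vartheta$ reaches $1-\nu$. Then $t_3-t_2\le\sigma^{-1}\log\frac1\eta+C_\nu$. Grönwall's inequality bounds $\|\Delta(t_3)\|^2+\int_{t_2}^{t_3}\|r-\tilde r\|^2$ by $C_\nu\eta$. As $\rho$ is nonincreasing,
$$\|\Delta(t_3)\|\le C_\nu\sqrt\eta,\qquad\rho(t_3)\le2\sigma\nu+C_\nu\sqrt\eta.\tag{9}$$

**Step 8: the flow stops nearby.** We claim that $\|M(q)\tilde Z(t_3)\|\ge c_*\|q\|$ for all $q\in\mathbb R^\Omega$, with $c_*>0$ independent of $\nu,\eta,\alpha$. Since $w(t_3)^2\ge\sigma$, it suffices to show that each entry of $q$ is *controlled*, meaning
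$$O\big(\|M(q)z_2\|+\|M(q)\psi\|+\eta^2\|q\|\big).$$
Suppose coordinate $x$ of $z_2$ is $O(1)$. Multiplying $(M(q)z_2)_x$ by it and using (7) shows that $\sum_{e\ni x,\ e\ \rm inner}y_e^\star q_e$ is controlled. Applied at the rows of block $n$, this controls its inner entries.

For $i<n$, coordinate $a_i$ of $M(q)\psi$ controls $\mu q_{a_ib_i}-\sqrt\omega\,q_{a_iv_i}$. Since $a_ib_i\le2$, either both rows or both columns of block $i$ are $O(1)$.

- Bounded rows control $q_{u_ib_i}$ and $q_{a_ib_i}+\mu q_{a_iv_i}$.
- Bounded columns control $q_{a_iv_i}$ and $q_{a_ib_i}+\mu q_{u_ib_i}$.

Either way, three independent combinations of the three inner entries are controlled. Coordinate $u_{i+1}$ of $M(q)\psi$ then controls the link, and the column coordinates of $M(q)\psi$ control the spokes. This proves the claim.

Within distance $c_*/2$ of $\tilde Z(t_3)$ we now have $\|\dot Z\|\ge c_*\rho/2$. While it remains there, the path has length at most $2\rho(t_3)/c_*$. By (9), choosing $\nu$ and then $\eta$ small keeps it there forever. Thus $Z(\infty)=z_2\chi^\top+O(1)$, and $\|W(\infty)\|_{\rm op}\ge\|z_2\|^2/2-O(\|z_2\|)$. The lower bound follows from (8).

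**Step 9: ranks.** The submatrix on rows $a_1,h$ and columns $b_1,v_1$ is fully observed. It has three positive entries and one negative entry, so it is nonsingular. This bounds the distance from rank one below.

For a rank two solution, assign a nonzero vector in $\mathbb R^2$ to $h$ and a nonparallel one to $u_1$, then follow the path. Each column vector is determined by two independent equations, and is nonzero. Each later row vector must satisfy one equation with nonzero right side, so it can be chosen nonparallel to that of $h$. ∎

### A.6 Proof of Theorem 3

Let $R$ be the residual extended by zeros to a matrix.

**Part 1.** Definiteness gives $\sigma_{\min}(W_l)\ge\alpha$ for $l<L$, so $\|\dot W_L\|\ge\alpha^{L-1}\rho$. As in Lemma 1, the flow converges to zero loss and $\|\theta\|\le X:=C\alpha^{-(L-1)}$.

Apply Proposition 1 to phase $j$ with $m\ge2$ and $\delta=c_1\rho_j\alpha^{2L^2}$, obtaining $I$ and $P$. For $a\in I$, the polynomial $P(t)-P(a)+\int_a^t\nabla\phi(P)$ has norm at most $C\delta(X+|I|X^{2L-1})$ on $I$. Markov's inequality gives
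$$\|P'-\dot\theta\|\le C\delta\,(X/|I|+X^{2L-1}).$$

Choose tame singular value decompositions of the factors $P_l$, and apply Lemma 4(b) to their entries. At some time in $I$ we get $P_l'=A_lP_l+P_lB_l$ for all $l$, with $\|A_l\|,\|B_l\|\le C/|I|$. At that time,
$$\dot W_l=A_lW_l+W_lB_l+E_l,\qquad\alpha^{-(L-1)}\|E_l\|\le C/|I|+Cc_1\rho_j.\tag{10}$$

Let $K=W_{L-1}\cdots W_2$. Then $\|K^{-1}\|_{\rm op}\le\tau$, $\dot W_L=RW_1^\top K^\top$ and $\dot W_1=K^\top W_L^\top R$. Let $u$ be a left singular vector of $W_L$ with singular value $x_u$, and let $v$ be a right singular vector of $W_1$ with singular value $x_v\ge\alpha$.

- If $x_u\le x_v$, put $e=K^{-\top}W_1^{-\top}v$. Then $u^\top Rv=u^\top\dot W_Le$ and $\|e\|\le\tau/x_v$. Also $\|W_Le\|\le\|W_{L-1}^\top e\|\le\alpha\tau/x_v\le\tau$.
- If $x_u>x_v$, put $e=K^{-1}W_L^+u$. Then $u^\top Rv=e^\top\dot W_1v$ and $\|e\|\le\tau/x_u$. Also $\|W_1^\top e\|\le\|W_2e\|+\sqrt b\,\alpha\|e\|\le C\tau$.

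In both cases, (10) gives $|u^\top Rv|\le C\tau/|I|+Cc_1\rho_j$. Sum squares over the two singular bases and choose $c_1$ small. This yields $|I|\le C\tau/\rho_j$, so $T_j\le C\tau\rho_j^{-1}\delta^{-1/m}$.

Summing $\rho_j\sqrt{T_j}$ gives $\|\theta\|\le C\sqrt\tau\,\alpha^{-L^2/m}$. Since $\|W\|\le\|\theta\|^L$, taking $m$ large completes this part.

**Part 2.** Let $f(x)=x\prod_{j=1}^{L-1}(x^2+j\alpha^2)^{1/2}$. For a small constant $q>0$, write the rank one matrix $(q^{i-j})_{ij}$ as $f(x)uv^\top$ with unit vectors $u,v$. Initialize
$$W_L=x\,uv^\top,\qquad W_l=\big(x^2vv^\top+(L-l)\alpha^2I\big)^{1/2}\quad(l<L).$$
These weights are bounded, $\Lambda_l=\alpha^2I$, and $\rho(0)=q\sqrt{D-1}$. Part 1 gives convergence.

Put $G=W_{L-1}\cdots W_1$. Induction on the layers gives $GG^\top=\prod_{j=1}^{L-1}(W_L^\top W_L+j\alpha^2I)$ and $W^\top W=\prod_{j=0}^{L-1}(W_1^\top W_1-j\alpha^2I)$. So if $x_1\ge\dots\ge x_D$ are the singular values of $W_L$, there are orthogonal matrices $O,O'$ with
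$$W=O\operatorname{diag}(f(x_i))O'^\top,\quad W_LW_L^\top=O\operatorname{diag}(x_i^2)O^\top,\quad W_1^\top W_1=O'\operatorname{diag}(x_i^2+(L-1)\alpha^2)O'^\top.$$
Since $\dot W_L=RG^\top$, we have $|\dot x_i|\le\rho\,(x_i^2+L\alpha^2)^{(L-1)/2}$ almost everywhere. Let $T\le\infty$ be the first time $x_2$ reaches $\alpha$. As $x_2(0)=0$,
$$T<\infty\quad\Longrightarrow\quad\int_0^T\rho\ge c\tau.\tag{11}$$

Define $S=\sum_i(D-i)(W_LW_L^\top-W_1^\top W_1)_{ii}$. Direct differentiation gives $\dot S=2\sum_iW_{i+1,i}^2$, so $S$ increases to a finite limit $S_*$.

Before $T$, the matrix $W$ is within $C\alpha^L$ of its leading rank one part $\bar W$. The diagonal entries of $\bar W$ are near one, and its subdiagonal entries are $O(q)$. Its left and right singular vectors are therefore within $O(q)$ of $\pm e_1$ and $\pm e_D$. For small $q$ and $\alpha$, this gives $S\ge x_1^2/2$.

The rank one identity $\bar W_{1D}\prod_i\bar W_{i+1,i}=\prod_i\bar W_{ii}$ then implies $\rho+C\alpha^L\ge cS_*^{-k}$ before $T$. If $S_*\le\tau^{1/(1+k)}$, then $S_*^{-k}\ge\alpha^{L-2}$. In that case $\rho\ge cS_*^{-k}$ before $T$, and $T$ is finite because $\rho\to0$.

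The subdiagonal entries contribute at most $S_*/2$ to $\int_0^T\rho^2$. For the diagonal entries, with $W_{1,0}:=0$,
$$\tfrac d{dt}(W_LW_L^\top)_{ii}=2\big(R_{ii}W_{ii}-W_{i,i-1}^2\big).$$
Hence $|R_{ii}|\le C(x_1\|\dot W_L\|+W_{i,i-1}^2)$. Since $\int\|\dot W_L\|^2\le1$, we obtain $\int_0^T\rho^2\le CS_*$. By (11),
$$c\tau\le\int_0^T\rho\le CS_*^{k}\int_0^T\rho^2\le CS_*^{1+k}.$$

In either case, $S_*\ge c\tau^{1/(1+k)}$. Finally, $S\le D^2x_1^2$ at all times and $\|W\|\ge x_1^L$. Therefore $\|W(\infty)\|\ge c\,\tau^{L/(2+2k)}$. ∎
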